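# Online Transfer Learning with Bounded Losses: The Exact Price of Positive Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning uses data from a source domain to improve decisions in a target domain, at the risk of making them worse when the domains differ. For online transfer with $d$ parameters and the 0-1 loss, Wu, Manton, Aickelin and Zhu bound the regret of the mixture strategy by about $\sqrt{dn\log n}$. Ignoring the source gives $O(\sqrt n)$, so the factors $d$ and $\log n$ both look removable. In this paper, we show that a predictor that profits fully from the source can remove neither. We study predictive distributions whose regret on each of finitely many tasks is at most $r=o(\sqrt n)$ whenever the two domains agree on that task. On a finite alphabet, their least worst-case regret is asymptotically $\kappa\sqrt{2n\log(\sqrt n/r)}$, where $\kappa$ is an explicit measure of linear dependence among the tasks. Under a uniqueness condition, we also determine the term of order $\sqrt n$. For a logistic regression model the optimum is $\sqrt{dn\log n}-\gamma_d\sqrt{dn}+o(\sqrt n)$ with an explicit $\gamma_d$, so the bound of Wu et al. has the best possible leading constant in every dimension. Requiring transfer on every task forces linear regret.

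## I. Introduction

In online transfer learning, a learner holds $m$ source samples and predicts $n$ target samples one at a time. Wu et al. [1], [2] encode the relation between the domains in a prior, form the Bayes mixture, and take the action that is best under this mixture. Using an argument from universal prediction [3], they show that a loss whose differences are bounded by $M$ has expected regret

$$\mathcal R(n)\le M\sqrt{2n\cdot\mathrm{CMI}}.\tag{1}$$

Here the conditional mutual information (CMI) is the log-loss regret of the mixture. It equals $\frac d2\log n+O(1)$ when none of the $d$ parameters is common to the two domains [1, Thms. 2 and 4]. For a binary decision, however, following the empirical target distribution has regret $O(M\sqrt n)$ in any dimension. We ask how far (1) can be improved without giving up the benefit of the source.

For a single decision, the order of the answer is familiar. On adversarial sequences, constant regret to one expert costs regret of order $\sqrt{n\log n}$ to another [4], [5], and the exact trade-off is known [6], [7]. In estimation, the same logarithm is the cost of superefficiency [8], [9]. Our lower bound starts from the change of measure used in [8], [9].

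These results do not address a central feature of [1], which is that one predictive distribution serves many losses. Without a source, this requirement is studied as U-calibration [10], [11]. It is also studied as the plug-in property, which can fail in infinite-dimensional models [12], [13]. For i.i.d. data on a finite alphabet it does not affect the $\sqrt n$ rate, since the empirical distribution serves all binary decisions. We show that it becomes costly once transfer is required, and we compute the cost. Our contributions are the following.

- We prove a lower bound for all predictors, Bayesian or not. Its constant is a weighted version of the circuit imbalance measure from linear programming [14].
- We give one predictor that attains the bound on all tasks simultaneously. Under a uniqueness condition, the two bounds agree up to $o(\sqrt n)$. To our knowledge, the second-order term is new even for one Bernoulli parameter.
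- We show that (1) is sharp in every dimension, including its leading constant.
- We show that transfer on all events of a $(d+1)$-letter alphabet costs $d^{(1/2+o(1))d}\sqrt{n\log n}$, and that transfer on all tasks costs $\Omega(n)$ already for three letters.

## II. Problem formulation and main results

We write $P[g]$ and $\sigma_P(g)$ for the mean and standard deviation of a function $g$ under $P$. Logarithms are natural. All proofs are in the Appendix.

**Assumption 1 (Distributions).** The alphabet $\mathcal Z$ is finite, and $\mathcal P=\{P_\theta\}_{\theta\in\Lambda}$ is a compact set of strictly positive distributions on it. The source data $D_s^m$ and target data $D_t^n$ are independent i.i.d. samples from unknown $P_s,P_t\in\mathcal P$.

A *predictor* outputs, for $k=0,\dots,n-1$, a distribution $Q_k$ for the next target sample. It may depend on $D_s^m$, $D_t^k$, $n$ and independent randomness. Every mixture strategy is a predictor.

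### A. Decision Tasks and Positive Transfer

A *task* is a nonconstant function $g:\mathcal Z\to[-1,1]$. At a price $c\in[-1,1]$, an action $b\in\{0,1\}$ has loss $b(c-g(z))$. Every two-action loss has this form, up to scaling and a term that does not depend on the action.

As in [1], the action taken is the best one under the prediction, namely $\mathbf 1\{Q_k[g]>c\}$. Round $k$ is an *error* if this differs from $\mathbf 1\{P_t[g]>c\}$. The expected regret and its worst case are

$$\mathcal R(g,c;P_s,P_t)=|P_t[g]-c|\sum_{k=0}^{n-1}\Pr(\text{error at }k),\qquad W(g)=\sup_{c,P_s,P_t}\mathcal R(g,c;P_s,P_t).$$

An error requires $|Q_k[g]-P_t[g]|\ge|P_t[g]-c|$, so

$$\mathcal R(g,c;P_s,P_t)\le\sum_{k=0}^{n-1}\mathbb E\,|Q_k[g]-P_t[g]|.\tag{2}$$

**Definition 1 (Transfer at Level $r$).** A predictor *transfers at level $r$* on $g$ if $\mathcal R(g,c;P_s,P_t)\le r$ for all $c$ and all $P_s,P_t\in\mathcal P$ with $P_s[g]=P_t[g]$.

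By (2), the empirical target distribution $\hat P_k$ has $W(g)\le2\sqrt n+2$ on every task. The empirical source distribution $\hat P_s$ transfers at level $n/\sqrt m$ on every task, but it can have linear regret. We study the regime in which transfer improves on the target-only rate.

**Assumption 2 (Regime).** The family $\mathcal P$ and the tasks $g_1,\dots,g_L$ are fixed, $n\to\infty$, and $1\le r=o(\sqrt n)$. We put

$$\tau=\sqrt{2\log(\sqrt n/r)},$$

so that $\tau\to\infty$ and $\tau^2\le\log n$.

### B. Lower Bound on the Expected Regret

Call $B\subseteq\{1,\dots,L\}$ *independent* if the functions $1$ and $(g_i)_{i\in B}$ are linearly independent.

**Definition 2 (Circuit Constant).** Let $g$ be a task in the span of $1,g_1,\dots,g_L$. An independent set $B$ *represents* $g$ if $g=a_0+\sum_{i\in B}a_ig_i$ with $a_i\ne0$ for all $i\in B$. Define

$$\kappa(B,P)=\sum_{i\in B}|a_i|\,\sigma_P(g_i),\qquad\kappa(g)=\max_{B\text{ represents }g,\ P\in\mathcal P}\kappa(B,P).$$

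Let $\lambda_i=|a_i|\sigma_P(g_i)/\kappa(B,P)$. Let $N$ be a centred Gaussian vector whose covariance is the correlation matrix of $(\operatorname{sign}(a_i)g_i)_{i\in B}$ under $P$. The *second-order constant* is

$$\gamma(B,P)=\inf_{v\in\mathbb R^B}\Big\{\lambda\cdot v+2\,\mathbb E\max_{i\in B}(N_i-v_i)_+\Big\}.$$

By Jensen's inequality, the expression in braces is at least $|\lambda\cdot v|$. Hence $0\le\gamma(B,P)<\infty$.

We call $P$ *$B$-interior* if $\mathcal P$ contains $\big(1+\sum_{i\in B}u_i(g_i-P[g_i])\big)P$ for all small $u$. Every interior point of $\mathcal P$ in the simplex has this property.

**Theorem 1 (Unavoidable Negative Transfer).** Under Assumptions 1 and 2, let $B$ represent $g$ and let $P$ be $B$-interior. For every $m$ and every predictor that transfers at level $r$ on each $g_i$, $i\in B$, there are $P_s,P_t\in\mathcal P$ with

$$\mathcal R(g,P[g];P_s,P_t)\ge\kappa(B,P)\sqrt n\,\big(\tau-\gamma(B,P)-o(1)\big).$$

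The $o(1)$ term does not depend on $m$ or on the predictor.

**Remark 1.** Transfer on $g_i$ forces the prediction of $g_i$ to stay at its source value until the discrepancy reaches about $\tau$ standard errors. While this holds for all $i\in B$, linearity pins the prediction of $g$ as well, even if the data already show that it is wrong. The standard deviations therefore add, and $\kappa(B,P)$ can be far larger than $\sigma_P(g)$. The hard pair $(P_s,P_t)$ depends on $n$, as is usual in minimax bounds. The loss does not.

### C. A Matching Strategy

For each maximal independent set $B$, fix signed measures $(\pi_i^B)_{i\in B}$ of total mass zero with $\pi_i^B[g_j]=\mathbf 1\{i=j\}$ for $j\in B$. For $k<n^{1/4}$, output $Q_k=\hat P_s$. For later rounds, proceed as follows.

1. Find the tasks on which the two samples still agree:
$$S_k=\Big\{i:\ |\hat P_k[g_i]-\hat P_s[g_i]|\le(\tau+2\tau^{-1/2})\,\sigma_{\hat P_k}(g_i)/\sqrt k\Big\}.$$
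2. Choose a maximal independent subset $I_k$ of $S_k$. Extend it to a maximal independent subset $B_k$ of $\{1,\dots,L\}$.
3. Output
$$Q_k=\hat P_k+\sum_{i\in I_k}\big(\hat P_s[g_i]-\hat P_k[g_i]\big)\pi_i^{B_k}\tag{3}$$
if this vector is nonnegative, and output $\hat P_s$ otherwise.

Step 1 is a pretest of Hodges type. Completing a fixed set of coordinates to a basis, as in Step 2, is a device also used in linear programming [14] and in forecast reconciliation [15].

**Theorem 2 (Matching Upper Bound).** Under Assumptions 1 and 2, let $m\ge4n^2/r^2$. For large $n$, this predictor transfers at level $r$ on all of $g_1,\dots,g_L$. For every task $g$ in the span of $1,g_1,\dots,g_L$, it satisfies

$$W(g)\le\kappa(g)\,\tau\sqrt n+O(\sqrt n).$$

If $\kappa(g)$ is attained by a unique pair $(B^*,P^*)$, then

$$W(g)\le\kappa(g)\sqrt n\,\big(\tau-\gamma(B^*,P^*)+o(1)\big).$$

Let $W^*(g)$ be the infimum of $W(g)$ over predictors that transfer at level $r$ on $g_1,\dots,g_L$, with $m\ge4n^2/r^2$. Theorems 1 and 2 give three statements.

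- If $\mathcal P$ is the closure of its interior in the simplex, then $W^*(g)\sim\kappa(g)\tau\sqrt n$.
- If some maximizing pair $(B^*,P^*)$ has $P^*$ $B^*$-interior, then $W^*(g)=\kappa(g)\tau\sqrt n+O(\sqrt n)$.
- If that pair is also the only maximizer, then

$$\boxed{\,W^*(g)=\kappa(g)\sqrt n\,\Big(\sqrt{2\log(\sqrt n/r)}-\gamma(B^*,P^*)+o(1)\Big).}\tag{4}$$

**Remark 2.** The predictor does not depend on $g$, so to this accuracy there is no trade-off between tasks. A predictor built for $g$ alone corresponds to $L=1$ and $g_1=g$. Its constants are $\kappa=\max_P\sigma_P(g)\le1$ and $\gamma=\inf_v\mathbb E|N-v|=\sqrt{2/\pi}$, in any dimension. The ratio $\kappa(g)/\max_P\sigma_P(g)$ is thus the cost of serving all tasks with one distribution.

### D. Transfer on Every Task

One might hope for a prior that exploits the source on whichever tasks the domains happen to agree. This leads to linear regret, even when the required gain is only a constant factor.

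**Proposition 1 (Linear Regret).** Under Assumption 1, let $|\mathcal Z|\ge3$ and let $\mathcal P$ have an interior point in the simplex. There are $\alpha>0$, a task $g$, a price $c$ and $P_s,P_t\in\mathcal P$ with the following property. For all large $n$ and all $m$, every predictor that transfers at level $\alpha\sqrt n$ on every task has $\mathcal R(g,c;P_s,P_t)\ge\alpha n$.

Here the pair $(P_s,P_t)$ is fixed. This is negative transfer in the pointwise sense of [1, Prop. 1], and no choice of prior that meets the requirement avoids it.

## III. Examples

### A. Logistic Regression

Let $Z=(X,Y)$, where $X$ is uniform on the standard basis $e_1,\dots,e_d$ and $Y\in\{-1,1\}$. We parametrize the logistic model by the means $\theta_i=\mathbb E[Y\mid X=e_i]$ and take $\Lambda=[-\frac12,\frac12]^d$.

Let $g_i=Y\mathbf 1\{X=e_i\}$. Since $P_\theta[g_i]=\theta_i/d$, the domains agree on $g_i$ exactly when $\theta_i$ is a common parameter in the sense of [1]. Transfer on $g_1,\dots,g_d$ therefore means profiting from each common parameter without being told which ones are common.

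Now take $g=Y=\sum_ig_i$ at price $0$. This is the 0-1 loss for guessing the next label from past data, and $M=1$. We have $\sigma_{P_\theta}(g_i)^2=1/d-\theta_i^2/d^2$, so $\kappa(g)=\sqrt d$, attained only at $\theta=0$. This point is $\{1,\dots,d\}$-interior, and the $g_i$ are uncorrelated there.

By convexity and symmetry, the infimum defining $\gamma$ may be taken over vectors with equal entries. If $N^{\max}_d$ is the maximum of $d$ independent standard normal variables, this gives

$$\gamma_d=\mathbb EN^{\max}_d+\mathbb E\big|N^{\max}_d-\operatorname{median}(N^{\max}_d)\big|,\qquad\gamma_1=\sqrt{2/\pi}.$$

Theorem 1 uses the price $P_0[g]=0$, so (4) holds for the 0-1 loss itself. Let $1\le r\le(\log n)^{O(1)}$ and $m\ge4n^2$. Then $\tau=\sqrt{\log n}-o(1)$, and the least worst-case 0-1 regret is

$$\sqrt{dn\log n}-\gamma_d\sqrt{dn}+o(\sqrt n).\tag{5}$$

A natural mixture strategy belongs to this class. Independently for each $i$, let $\Theta_{s,i}$ be uniform on $[-1,1]$. With probability $\frac12$ let $\Theta_{t,i}=\Theta_{s,i}$, and otherwise let $\Theta_{t,i}$ be an independent uniform variable.

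**Proposition 2 (The Mixture Strategy Transfers).** For $m\ge n^2$, this mixture transfers at level $O(\log^2n)$ on $g_1,\dots,g_d$. Its CMI is at most $\frac d2\log n+O(1)$, uniformly on $\Lambda\times\Lambda$.

For this mixture, (1) gives the guarantee $\sqrt{dn\log n}+o(\sqrt n)$. By (5), **a predictor with the same positive transfer can improve this guarantee by $\gamma_d\sqrt{dn}+o(\sqrt n)$, and by no more.** For $d=1$, the optimum is $\sqrt{n\log n}-\sqrt{2n/\pi}+o(\sqrt n)$.

### B. All Events

Let $\mathcal Z=\{0,\dots,d\}$ and $\mathcal P=\{P:\min_zP(z)\ge1/(2d+2)\}$. Take the indicators of all nontrivial events as tasks, with $r=1$ and $m\ge4n^2$.

Alon and Vu [16] proved that the largest absolute entry of the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$ can be $d^{(1/2+o(1))d}$. Let $H$ be such a matrix, and let $A_i\subseteq\{1,\dots,d\}$ be the support of its $i$th row. The indicators $\mathbf 1_{A_i}$ form an independent set, and

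$$\mathbf 1_{\{z\}}=\sum_i(H^{-1})_{zi}\mathbf 1_{A_i},\qquad z=1,\dots,d.$$

At the uniform distribution, which is interior, each $\mathbf 1_{A_i}$ has standard deviation at least $\sqrt d/(d+1)$. So some singleton has a representation with $\kappa(B,P)\ge d^{(1/2-o(1))d}$.

Conversely, subtract from each indicator its value at $0$, which gives a vector in $\{0,\pm1\}^d$. Complete any representing set to a basis by singletons. Cramer's rule and Hadamard's inequality give $|a_i|\le d^{d/2}$, so every event has $\kappa\le d^{d/2+1}$.

By Theorems 1 and 2, the least possible value of $\max_AW(\mathbf 1_A)$ is

$$d^{(1/2+o(1))d}\sqrt{n\log n},$$

where $n\to\infty$ first and then $d\to\infty$. The Pinsker argument behind (1) applies to any predictor, with its log-loss regret in place of the CMI. Hence transfer on all events also forces a worst-case log-loss regret of at least $d^{(1-o(1))d}\log n$, compared with $\frac d2\log n$ without the source.

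## Appendix: Proofs

For $0<s<\tau$, let $k(s)=\lfloor n(1-s/\tau)\rfloor$. For any function $F$,

$$\frac1n\sum_{k=0}^{n-1}F(k)=\frac1\tau\int_0^\tau F(k(s))\,ds.\tag{6}$$

We also use the identity

$$\int_0^\infty\Pr\Big(\max_i(N_i-v_i)>\frac s2\Big)ds=2\,\mathbb E\max_i(N_i-v_i)_+=:\Psi(v).\tag{7}$$

Throughout, $n$ is sufficiently large.

### A. Proof of Theorem 1

Write $\kappa=\kappa(B,P)$, $\sigma_i=\sigma_P(g_i)$ and $f_i=\operatorname{sign}(a_i)(g_i-P[g_i])/\sigma_i$. Then $g-P[g]=\kappa\,\lambda\cdot f$.

The covariance $\Sigma$ of $f$ under $P$ is nonsingular and has unit diagonal. For small $x\in\mathbb R^B$, the distribution $P_x=(1+x^\top\Sigma^{-1}f)P$ lies in $\mathcal P$ and satisfies $P_x[f]=x$.

*Step 1: the hard pair.* Fix $v\in\mathbb R^B$. Put $\eta=1/(\tau\sqrt n)$ and $\delta_i=(\tau-v_i)/\sqrt n$. Take

$$P_s=P_{-2\eta\mathbf 1},\qquad P_t=P_x\ \text{ with }x=\delta-2\eta\mathbf 1,\qquad P^{(i)}=P_{x-\delta_i\Sigma e_i}.$$

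Then $P^{(i)}[f_i]=-2\eta=P_s[f_i]$ and $P_t-P^{(i)}=\delta_if_iP$. Let $\Pr$ and $\Pr^{(i)}$ refer to the targets $P_t$ and $P^{(i)}$, both with source $P_s$.

Let $E_{k,i}=\{Q_k[f_i]>-\eta\}$. Under $\Pr^{(i)}$, this event implies an error on $g_i$ at the price $P[g_i]-\operatorname{sign}(a_i)\sigma_i\eta$. Each such error costs $\sigma_i\eta$. Transfer at level $r=\sqrt n\,e^{-\tau^2/2}$ therefore gives

$$\frac1n\sum_k{\Pr}^{(i)}(E_{k,i})\le\frac{\tau e^{-\tau^2/2}}{\sigma_i}.$$

*Step 2: change of measure.* Let $\xi_i=\log(P_t/P^{(i)})$, $J_{k,i}=\sum_{j\le k}\xi_i(Z_t^{(j)})$ and $T=\tau^2/2-3\log\tau$. The source data and the predictor's randomness have the same law under both measures. Hence $\Pr(E_{k,i},\,J_{k,i}\le T)\le e^T\Pr^{(i)}(E_{k,i})$, and

$$\frac1n\sum_k\Pr\Big(\bigcup_iE_{k,i}\Big)\le O(\tau^{-2})+\frac1n\sum_k\Pr\big(\max_iJ_{k,i}>T\big).\tag{8}$$

*Step 3: the likelihood ratios.* Let $p=P_t/P=1+O(\tau/\sqrt n)$, so that $\xi_i=-\log(1-\delta_if_i/p)$. Since $P_t[f_i/p]=P[f_i]=0$, Taylor expansion gives

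$$P_t[\xi_i]=\delta_i^2/2+O(\tau^3n^{-3/2}),\qquad\xi_i/\delta_i\to f_i\ \text{ uniformly}.$$

For $k=k(s)$, it follows that, uniformly in $s$,

$$\frac{\mathbb EJ_{k,i}-T}{\tau}=-v_i-\frac s2\Big(1-\frac{v_i}\tau\Big)^2+o(1),\qquad\operatorname{Var}J_{k,i}\le2\tau^2.$$

For fixed $s$, the central limit theorem for bounded triangular arrays shows that $\big((J_{k,i}-\mathbb EJ_{k,i})/\tau\big)_i$ converges in law to $N$. Thus $\Pr(\max_iJ_{k(s),i}>T)$ converges to the integrand in (7).

For $s\ge8(\|v\|_\infty+1)$, the normalized mean above is at most $-s/4$. Chebyshev's inequality then bounds the probability by $32|B|/s^2$. By (6), (7) and dominated convergence, the right side of (8) is $(\Psi(v)+o(1))/\tau$.

*Step 4: the regret.* Outside $\bigcup_iE_{k,i}$ we have $Q_k[g]\le P[g]-\kappa\eta$. On the other hand,

$$P_t[g]-P[g]=\kappa(\tau-\lambda\cdot v-2/\tau)/\sqrt n>0.$$

Every such round is therefore an error at the price $P[g]$. The regret is at least

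$$\kappa\sqrt n\,\Big(\tau-\lambda\cdot v-\frac2\tau\Big)\Big(1-\frac{\Psi(v)+o(1)}\tau\Big)=\kappa\sqrt n\,\big(\tau-\lambda\cdot v-\Psi(v)-o(1)\big).$$

Since $v$ was arbitrary, the theorem follows. ∎

### B. Proof of Theorem 2

By compactness, $\min_zP(z)$ and $\sigma_P(g_i)$ are bounded away from zero on $\mathcal P$. All estimates in Steps 1 and 2 are uniform in $P_s$, $P_t$ and $c$.

For $k\ge n^{1/4}$, let $G_k=\{\|\hat P_k-P_t\|_\infty\le n^{-1/10}\}$. Hoeffding's inequality gives $\Pr(G_k^c)\le n^{-3}$. We use three facts.

- **(a)** $Q_k$ and $\hat P_s$ give the same mean to every function in the span of $1$ and $(g_i)_{i\in S_k}$. This holds for $g_i$ with $i\in I_k$ by construction, and extends by maximality of $I_k$.
- **(b)** The sum in (3) has norm $O(\tau/\sqrt k)=o(1)$. So on $G_k$ the vector (3) is nonnegative and is the output.
- **(c)** On $G_k$, $\sigma_{\hat P_k}(g_i)=(1+O(n^{-1/10}))\sigma_{P_t}(g_i)$. Hence $i\in S_k$ implies $\sqrt k\,|\hat P_k[g_i]-\hat P_s[g_i]|\le\tau'\sigma_{P_t}(g_i)$, where $\tau'=\tau+3\tau^{-1/2}$.

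*Step 1: transfer.* Suppose $P_s[g_i]=P_t[g_i]=\mu$. Write $\sigma=\sigma_{P_t}(g_i)$ and $y=\tau+\tau^{-1/2}$. By (c), on $U_k=G_k\cap\{i\notin S_k\}$ we have

$$|\hat P_k[g_i]-\mu|>\frac{y\sigma}{\sqrt k}\qquad\text{or}\qquad|\hat P_s[g_i]-\mu|>\frac1{\tau\sqrt n}.$$

By Bernstein's inequality and $y^3/\sqrt k\to0$, the first event has probability at most $3e^{-y^2/2}$. By Hoeffding's inequality and $m/n\ge4e^{\tau^2}$, the second has probability at most $2\exp(-2e^{\tau^2}/\tau^2)$. Thus $\Pr(U_k)\le4e^{-\tau^2/2-\sqrt\tau}$.

Splitting at $2\tau/\sqrt k$ and using the Cauchy–Schwarz and Hoeffding inequalities,

$$\mathbb E\big[|\hat P_k[g_i]-\mu|\,\mathbf 1_{U_k}\big]\le\frac{2\tau\Pr(U_k)+\sqrt2\,e^{-\tau^2}}{\sqrt k}.$$

By (b), $\mathbb E[|Q_k[g_i]-\mu|\mathbf 1_{U_k}]=O(\tau e^{-\tau^2/2-\sqrt\tau}/\sqrt k)$. In the early rounds, and whenever $i\in S_k$, we have $Q_k[g_i]=\hat P_s[g_i]$. So (2) bounds the regret by

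$$\frac n{\sqrt m}+2n^{-2}+O\big(\tau e^{-\sqrt\tau}\big)\,r\le\frac r2+o(r)\le r.$$

*Step 2: the first-order bound.* Condition on an arbitrary realization of the source data. Write $\kappa=\kappa(g)$, and let $\kappa_t=\max_B\kappa(B,P_t)\le\kappa$.

Let $V_k=\sqrt k\,\|\hat P_k-P_t\|_1$. By Hoeffding's inequality and a union bound over sign vectors, $V_k$ is stochastically dominated by a variable $V\ge0$ with $\Pr(V>u)=\min\{1,2^{|\mathcal Z|}e^{-u^2/2}\}$.

Expand $g=a_{k,0}+\sum_{i\in B_k}a_{k,i}g_i$. The indices with nonzero coefficients represent $g$. By (3), (b) and (c), on $G_k$,

$$\sqrt k\,|Q_k[g]-P_t[g]|\le K_k\tau'+V_k,\qquad K_k:=\sum_{i\in I_k}|a_{k,i}|\,\sigma_{P_t}(g_i)\le\kappa_t.\tag{9}$$

Let $\Delta=\sqrt n\,|P_t[g]-c|$, which we may assume is positive. Let $\rho$ be the conditional regret divided by $\sqrt n$. An error on $G_k$ requires $k\le n(\kappa_t\tau'+V_k)^2/\Delta^2$. The early rounds and the events $G_k^c$ contribute $o(1)$ to $\rho$. Therefore

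$$\rho\le\Delta\,\mathbb E\min\Big\{1,\frac{(\kappa_t\tau'+V)^2}{\Delta^2}\Big\}+o(1)\le\kappa_t\tau+O(1),\tag{10}$$

where the last step uses $\min\{1,u^2\}\le u$. This proves the first bound on $W(g)$.

*Step 3: the second-order bound.* Write $\gamma=\gamma(B^*,P^*)$, and let $a_i$ be the coefficients of $g$ on $B^*$. Suppose the bound fails. Then for some $\varepsilon>0$, along a subsequence of $n$, there are targets, prices and source realizations with

$$\rho\ge\kappa(\tau-\gamma+\varepsilon).\tag{11}$$

By (10), $\kappa_t\to\kappa$. Compactness and uniqueness then give $P_t\to P^*$. We also have $\rho\le\Delta$, while (10) gives $\rho\le(\kappa^2\tau^2+O(\tau))/\Delta+o(1)$. Hence $\Delta=\kappa\tau+O(1)$.

Let $p_n(s)$ be the probability of no error at round $k(s)$. By (6),

$$\rho=\Delta-\frac\Delta\tau\int_0^\tau p_n(s)\,ds.\tag{12}$$

The integral is therefore bounded. By Fatou's lemma:

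$$\text{there is no subsequence along which }p_n(s)\to1\text{ for every }s>0.\tag{13}$$

By uniqueness, there is a constant $\varepsilon_0>0$ such that $K_k\le\kappa-\varepsilon_0$ unless $B^*\subseteq I_k$. Indeed, if $B^*\not\subseteq I_k$, then either the expansion in (9) uses another representing set, or $K_k$ omits a term of $\kappa(B^*,P_t)$.

Fix $s$ and let $k=k(s)$, so that $k/n\to1$. By (9), an error on $G_k$ with $K_k\le\kappa-\varepsilon_0$ requires $V_k\ge\varepsilon_0\tau/2$, which has probability $o(1)$. If instead $B^*\subseteq I_k$, then $Q_k[g]=\hat P_s[g]$ by (a). Thus

$$1-p_n(s)\le\Pr(G_k,\ B^*\subseteq S_k)\;\mathbf 1\big\{\sqrt n\,|P_t[g]-\hat P_s[g]|\ge\Delta\big\}+o(1).\tag{14}$$

By (13), the indicator equals one for large $n$. Pass to a subsequence on which $P_t[g]-\hat P_s[g]$ has a constant sign $\zeta$. For $i\in B^*$, put $\zeta_i=\zeta\operatorname{sign}(a_i)$ and

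$$v_{n,i}=\tau-\zeta_i\sqrt n\,\frac{P_t[g_i]-\hat P_s[g_i]}{\sigma_{P_t}(g_i)},\qquad N_{k,i}=\zeta_i\sqrt k\,\frac{\hat P_k[g_i]-P_t[g_i]}{\sigma_{P_t}(g_i)}.$$

The vector $(N_{k,i})_i$ converges in law to $N$. The weights $w_{n,i}=|a_i|\sigma_{P_t}(g_i)$ converge to $\kappa\lambda_i>0$ and sum to at most $\kappa$. Since the indicator in (14) equals one,

$$\Delta\le\sum_iw_{n,i}(\tau-v_{n,i})\le\kappa\tau-\sum_iw_{n,i}v_{n,i}.\tag{15}$$

By (c), the event $G_k\cap\{i\in S_k\}$ implies

$$N_{k,i}\le\tau'-\sqrt{k/n}\,(\tau-v_{n,i})=\sqrt{k/n}\;v_{n,i}+\frac s2+o(1).\tag{16}$$

If some $v_{n,i}\to-\infty$ along a subsequence, then (14) and (16) contradict (13). So $v_n$ is bounded below. By (15) and $\Delta=\kappa\tau+O(1)$, it is also bounded above. Pass to a subsequence with $v_n\to v$. Then (14) and (16) give

$$\liminf_np_n(s)\ge\Pr\big(\max_i(N_i-v_i)>s/2\big).$$

Combining (12), (15), (7) and Fatou's lemma,

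$$\rho\le\kappa\big(\tau-\lambda\cdot v-\Psi(v)\big)+o(1)\le\kappa(\tau-\gamma)+o(1).$$

This contradicts (11). ∎

### C. Proof of Proposition 1

Let $P$ be an interior point of $\mathcal P$. Choose $f_1,f_2$ centred and orthonormal under $P$, and $\beta>0$ with $|\beta f_i|\le\frac12$. Choose $h\in(0,\beta]$ so that $(1+x_1f_1+x_2f_2)P\in\mathcal P$ whenever $|x_1|,|x_2|\le h$. Let $\delta=1/(4\sqrt n)\le h$. Take the source $P$ and the two targets

$$P'=(1+hf_1)P,\qquad P''=(1+hf_1+\delta f_2)P.$$

We have $D(P''\|P')\le\chi^2(P''\|P')\le2\delta^2$. By Pinsker's inequality, the two laws of the data are within total variation $\frac14$.

The source agrees with $P'$ on the task $\beta f_2$, and with $P''$ on the task $\beta(f_2-\delta f_1/h)$. Use the prices $\beta\delta/4$ and $-\beta\delta/4$, respectively. Transfer at a level $r\le\beta\sqrt n/128$ gives

$$\sum_k{\Pr}'\Big(Q_k[f_2]>\frac\delta4\Big)\le\frac n8,\qquad\sum_k{\Pr}''\Big(Q_k[f_2]-\frac\delta hQ_k[f_1]\le-\frac\delta4\Big)\le\frac n8.$$

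Under the target $P'$, the expected number of rounds in which neither event occurs is thus at least $n-\frac n8-(\frac n8+\frac n4)=\frac n2$. In each such round $Q_k[f_1]<h/2$, whereas $P'[f_1]=h$. The task $\beta f_1$ at the price $\beta h/2$ therefore has regret at least $\beta hn/4$. Take $\alpha=\min\{\beta/128,\beta h/4\}$. ∎

### D. Proof of Proposition 2

Condition on all inputs $X$. The mixture then factorizes over the $d$ coordinates. Consider one coordinate, with $m'$ source labels and $k'$ target labels, and let $P$ be the joint law of those target labels.

The mixture assigns them the law $\frac12(A_0+A_1)$. Here $A_0$ is the uniform-prior mixture, and $A_1$ is the same mixture conditioned on the source labels. Under $A_0$, the number of positive labels is uniform on $\{0,\dots,k'\}$.

*The CMI.* Binomial probabilities with success probability in $[\frac14,\frac34]$ are $O((k'+1)^{-1/2})$. Hence $P/A_0=O(\sqrt{k'+1})$ on every string. Each coordinate therefore contributes at most $\frac12\log n+O(1)$ to the CMI.

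*Transfer.* Suppose the coordinate has the same mean $\theta$ in both domains. Its predicted mean is $w\hat\theta_0+(1-w)\hat\theta_1$, where $w=A_0/(A_0+A_1)$ is evaluated at the observed string. The estimate $\hat\theta_0$ is the sum of the target labels divided by $k'+2$. The estimate $\hat\theta_1$ is the sum of all labels divided by $m'+k'+2$, so $\mathbb E|\hat\theta_1-\theta|\le2/\sqrt{m'+1}$.

Let $y=3\sqrt{\log n/(k'+1)}$ and $F=w\,\mathbf 1\{|\hat\theta_0-\theta|\le y\}$. Hoeffding's inequality gives $P(|\hat\theta_0-\theta|>y)\le2/n$. Since $wA_1\le A_0$,

$$A_1[F]\le A_0(|\hat\theta_0-\theta|\le y)\le\frac{y(k'+2)+1}{k'+1}\le3y.$$

Because $0\le F\le1$, the Donsker–Varadhan inequality gives

$$P[F]\le D(P\|A_1)+\log A_1[e^F]\le D(P\|A_1)+6y.$$

Consequently,

$$P\big[w|\hat\theta_0-\theta|\big]\le\frac4n+\min\{y,2\}\,P[F]\le\frac4n+2D(P\|A_1)+6y^2.$$

We now use the standard bound $\mathbb E[1/(\mathrm{Bin}(j,p)+1)]\le1/((j+1)p)$. Together with $D\le\chi^2$, it shows that the uniform-prior prediction from $j$ labels has expected divergence at most $1/(j+1)$. By the chain rule, $\mathbb E\,D(P\|A_1)\le k'/(m'+1)$.

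Averaging over the inputs at round $k$, the same bound gives $\mathbb E[1/(k'+1)]\le d/(k+1)$ and $\mathbb E[1/(m'+1)]\le d/(m+1)$. Hence

$$\mathbb E\,|Q_k[g_i]-P_t[g_i]|=O\Big(\frac1{\sqrt m}+\frac1n+\frac nm+\frac{\log n}{k+1}\Big).$$

For $m\ge n^2$, the sum over $k$ is $O(\log^2n)$, and (2) completes the proof. ∎
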